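# A short proof of the Padé error bound for the matrix cosine

Claude

*Autonomous unpublished manuscript*

A short proof is given of the result of Higham and Smith that the [8,8] Padé approximant gives $\cos(A)$ with relative error at most $3.26\times10^{-16}$ when $\|A\|_\infty\le1$. The original argument computes 24 coefficients of an error series symbolically and needs a further estimate for the tail. We show that the first coefficient is enough: the residual is an integral of the cosine against a polynomial that, by Rolle's theorem, does not change sign. The remaining arithmetic can be done by hand. It gives the constant $2.95\times10^{-16}$, in any subordinate norm, under the weaker assumption $\|A^2\|\le1$. The same argument gives an error bound for diagonal approximants of every even degree. We also bound the rounding errors in evaluating the [8,8] approximant for real $A$ with $\|A\|_\infty\le1$, provided the dimension times the unit roundoff is small.

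**Keywords:** matrix cosine, Padé approximation, Taylor series, Peano kernel, truncation error, rounding error analysis

**AMS subject classification:** 65F30, 41A21

## 1. Introduction

Building on a method of Serbin and Blalock [14], Higham and Smith [9] compute the cosine of a matrix by scaling it to have $\infty$-norm at most 1, applying the [8,8] Padé approximant $r_{88}$, and undoing the scaling with the double angle formula. The central result behind their algorithm is the bound [9, section 4]

$$
\frac{\|\cos(A)-r_{88}(A)\|_\infty}{\|\cos(A)\|_\infty}\le3.26\times10^{-16}\qquad\text{for }\|A\|_\infty\le1. \tag{1.1}
$$

To obtain it they write $r_{88}=p/q$ and expand $q(x)\cos(x)-p(x)$ in a power series. The moduli of the coefficients of $x^{18},x^{20},\dots,x^{64}$ are summed with a symbolic package, and the estimate of the remaining terms is left to the reader.

Hargreaves and Higham [7] allow other degrees and replace $\|A\|$ by $\|A^2\|^{1/2}$, an idea that we adopt. Their bounds also come from machine summation of an error series. The later algorithms in [1,2] use different approximants. Ferus, Kurbatov and Kurbatova [5] give an integral formula for the error in a general rational interpolant $p/q$ of a matrix function $f$. It involves a high derivative of the product $qf$, which must then be estimated.

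Our aim is to prove (1.1) without summing an error series. The model is the exponential, whose Padé remainder is an integral against an explicit polynomial of one sign; Moler and Van Loan [12] use this formula for matrices. For the cosine, the corresponding polynomial can be shown to have one sign without knowing its coefficients. The tools are classical. The polynomial is a Peano kernel, and counting zeros of successive derivatives is the method of Birkhoff [4] and Pólya [13] in interpolation theory. Related polynomials arise in the work of Iserles and Nørsett [10] on two-step methods. We have not found these tools applied to (1.1).

We record two elementary facts about the cosine (section 2) and then prove a strengthened form of (1.1) (section 3). From [9] the proof takes only the coefficients that define $r_{88}$. The last two sections are supplements, on rounding errors (section 4) and on approximants of other degrees (section 5).

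Unless stated otherwise, $A\in\mathbb C^{n\times n}$ and $\|\cdot\|$ is any subordinate matrix norm.

## 2. Taylor series

Taylor's formula, applied to each entry of a smooth matrix-valued function $\phi$ on $[0,1]$, reads

$$
\phi(1)-\sum_{i=0}^{k}\frac{\phi^{(i)}(0)}{i!}=\int_0^1\frac{s^k}{k!}\,\phi^{(k+1)}(1-s)\,ds.
$$

(Taking $\phi(t)=f(tA)$ and then norms gives the truncation bound [6, theorem 11.2.4], quoted as theorem 3.1 in [9], without its factor $n$. That improvement is due to Mathias [11].)

We apply the formula to $C(t)=\cos(tA)$, which satisfies $C''=-A^2C$, $C(0)=I$ and $C'(0)=0$. If $T_{2k}$ denotes the Taylor polynomial of the cosine of degree $2k$, then

$$
T_{2k}(A)-\cos(A)=(-1)^kA^{2k+2}\int_0^1\frac{s^{2k+1}}{(2k+1)!}\cos\bigl((1-s)A\bigr)\,ds. \tag{2.1}
$$

To obtain relative errors we compare

$$
M=\max_{0\le t\le1}\|\cos(tA)\|
$$

with $\|\cos(A)\|$. If $\|A^2\|\le1$ then $\|C''(t)\|\le M$ on $[0,1]$, so $\|C'(t)\|\le tM$ and $\|C(t)-C(1)\|\le M/2$. Hence $M\le\|C(1)\|+M/2$, that is,

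$$
M\le2\|\cos(A)\|\qquad\text{for }\|A^2\|\le1. \tag{2.2}
$$

Since $M\ge\|C(0)\|=1$, this also shows that $\|\cos(A)\|\ge1/2$.

## 3. Padé approximants

The argument is the same for all degrees, so let $m\ge1$ and let $p/q$ be the $[2m,2m]$ Padé approximant of the cosine. Thus $p$ and $q$ are real even polynomials of degree at most $2m$ with

$$
q(x)=\sum_{j=0}^m\mu_{2j}x^{2j},\qquad\mu_0=1,\qquad p(x)-q(x)\cos(x)=\mathrm O(x^{4m+2}). \tag{3.1}
$$

The coefficient of $x^{4m+2}$ in $p(x)-q(x)\cos(x)$ is

$$
c=\sum_{j=0}^m\frac{(-1)^j\mu_{2j}}{(4m+2-2j)!}. \tag{3.2}
$$

This one coefficient controls the whole residual.

**Theorem 3.1.** If $p$ and $q$ are as in (3.1) then, for every $A$,

$$
\|p(A)-q(A)\cos(A)\|\le|c|\,\|A^{4m+2}\|\,M.
$$

*Proof.* Put $k=2m-j$ in (2.1), multiply by $\mu_{2j}A^{2j}$, and sum over $j$. The polynomial $\sum_j\mu_{2j}x^{2j}T_{4m-2j}(x)$ consists of the terms of $q(x)\cos(x)$ of degree at most $4m$, so it equals $p$. Therefore

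$$
p(A)-q(A)\cos(A)=A^{4m+2}\int_0^1K(s)\cos\bigl((1-s)A\bigr)\,ds, \tag{3.3}
$$

where

$$
K(s)=\sum_{j=0}^m(-1)^j\mu_{2j}\frac{s^{4m+1-2j}}{(4m+1-2j)!}.
$$

Since $\int_0^1K(s)\,ds=c$, it suffices to show that $K$ has no zero in $(0,1)$.

The polynomials $K,K',\dots,K^{(2m)}$ all vanish at 0. Moreover,

$$
K^{(2i-1)}(1)=\sum_{j=0}^m\frac{(-1)^j\mu_{2j}}{(4m+2-2i-2j)!}=0,\qquad i=1,\dots,m. \tag{3.4}
$$

Indeed, up to sign this sum is the coefficient of $x^{4m+2-2i}$ in $q(x)\cos(x)$, and it vanishes by (3.1) because $2m<4m+2-2i\le4m$.

Let $1\le i\le m$ and suppose that $K^{(2i-2)}$ has $z$ distinct zeros in $(0,1)$. It also vanishes at 0, so by Rolle's theorem $K^{(2i-1)}$ has at least $z$ zeros in $(0,1)$. The latter vanishes at both 0 and 1 as well, so $K^{(2i)}$ has at least $z+1$ zeros in $(0,1)$.

A zero of $K$ in $(0,1)$ would therefore give $m+1$ positive zeros of $K^{(2m)}$. This is impossible, because $K^{(2m)}(s)/s$ is a polynomial of degree $m$ in $s^2$. $\square$

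Now take $m=4$. The denominator of $r_{88}$ has the coefficients [9, equation (4.1)]

$$
\mu_2=\frac{12079}{545628},\quad
\mu_4=\frac{34709}{141863280},\quad
\mu_6=\frac{109247}{65540835360},\quad
\mu_8=\frac{11321}{1814976979200},
$$

as can be confirmed by substitution in the four equations (3.4).

**Theorem 3.2.** If $\|A^2\|\le1$ then the denominator $q(A)$ of $r_{88}(A)$ is nonsingular and

$$
\frac{\|\cos(A)-r_{88}(A)\|}{\|\cos(A)\|}\le2.95\times10^{-16}.
$$

In particular, (1.1) holds.

*Proof.* We have $\|q(A)-I\|\le\mu_2+\mu_4+\mu_6+\mu_8<0.0224$, so $q(A)$ is nonsingular and $\|q(A)^{-1}\|\le1/0.9776$. By (3.2),

$$
\begin{aligned}
18!\,c&=1-306\mu_2+73440\mu_4-13366080\mu_6+1764322560\mu_8\\
&\approx1-6.7742+17.9682-22.2793+11.0050=0.9197.
\end{aligned}
$$

Each term is correctly rounded to four decimal places, so $0.919<18!\,c<0.92$. Since $\|A^{18}\|\le1$ and $18!>6.4\times10^{15}$, theorem 3.1 and (2.2) give

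$$
\frac{\|\cos(A)-r_{88}(A)\|}{\|\cos(A)\|}\le2c\,\|q(A)^{-1}\|\le\frac{2\times0.92}{0.9776\times6.4\times10^{15}}<2.95\times10^{-16}.\qquad\square
$$

This completes the proof of the main result. Higham and Smith also obtain an absolute bound on the way to (1.1), and one more sum recovers it. Since $c>0$, the kernel $K$ is positive on $(0,1)$. The number $d=\frac12\int_0^1K(s)(1-s)^2\,ds$ satisfies

$$
20!\,d=\sum_{j=0}^4\frac{(-1)^j\,20!\,\mu_{2j}}{(20-2j)!}\approx1-8.4124+28.4497-46.5172+31.6812=6.2013,
$$

so $0.016<18!\,d<0.01635$. For $\|A^2\|\le1$ and $0\le t\le1$ we have $\|\cos(tA)\|\le\cosh(t)\le1+0.55t^2$. Hence (3.3) gives

$$
\|\cos(A)-r_{88}(A)\|\le\frac{c+1.1d}{0.9776}<1.50\times10^{-16}.
$$

The value printed in [9] is $1.49\times10^{-16}$, which results from rounding intermediate quantities and is very slightly too small. For $A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ we have $\cos(tA)=\cosh(t)I$ and $q(A)=q(\mathrm i)I$, with $0<q(\mathrm i)<0.979$. By (3.3) the absolute error is then at least $(c+d)/0.979>1.49\times10^{-16}$.

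## 4. Rounding error analysis

It is stated in [9], without details, that evaluating $r_{88}$ adds a relative error of order $nu$, where $u$ is the unit roundoff. For completeness we give a proof, along standard lines. In this section $A$ is real and the norm is the $\infty$-norm. We assume the usual floating point model [8, section 2.2], with no underflow or overflow, and put $\gamma_k=ku/(1-ku)$.

The evaluation scheme of [9] forms $A_2=A^2$, $A_4=A_2^2$, $A_6=A_2A_4$ and $A_8=A_4^2$, takes linear combinations to obtain $P=p(A)$ and $Q=q(A)$, and solves $QR=P$. We assume that the coefficients are rounded to working precision, that the products are formed conventionally, and that the system is solved by Gaussian elimination. Hats denote computed quantities.

**Theorem 4.1.** If $\|A\|\le1$ and $0<\gamma:=\gamma_{7n+6}\le0.005$ then

$$
\frac{\|\cos(A)-\widehat R\|}{\|\cos(A)\|}\le2.95\times10^{-16}+6\gamma.
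$$

*Proof.* The bound $|fl(XY)-XY|\le\gamma_n|X||Y|$ [8, section 3.5] gives $|\widehat A_{2j}-A^{2j}|\le\gamma_{7n}|A|^{2j}$. Each term of a linear combination undergoes at most six further roundings. As $p$ is a truncation of $q\cos$, the moduli of its coefficients sum to at most $1.0224\cosh(1)<1.6$. Hence

$$
\|\widehat P-P\|\le1.6\gamma,\qquad\|\widehat Q-Q\|\le1.03\gamma,\qquad\|\widehat Q-I\|\le0.03.
$$

Gaussian elimination without interchanges satisfies [8, theorems 9.3 and 9.4]

$$
|\widehat L\widehat U-\widehat Q|\le\gamma_n|\widehat L||\widehat U|,\qquad
|\widehat Q\widehat R-\widehat P|\le\gamma_{3n}|\widehat L||\widehat U||\widehat R|,
$$

the first inequality holding row by row as the factors are computed. Write $\widehat L=I+L$ and $\widehat U=I+U$, and let $f_i$ be the $i$th row sum of $|L|+|U|=|L+U|$. Suppose that $f_k\le0.1$ for all $k<i$. Then the first $i-1$ pivots are nonzero, so row $i$ can be computed. As $L$ is strictly lower triangular, the identity $L+U=(\widehat Q-I)+(\widehat L\widehat U-\widehat Q)-LU$ gives

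$$
f_i\le0.03+\gamma(1+1.1f_i)+0.1f_i,
$$

whence $f_i\le0.1$. By induction the elimination succeeds and $\||\widehat L||\widehat U|\|\le1.11$. The multipliers are at most 0.1 in modulus, so partial pivoting would make no interchanges.

Let $\delta=\|\widehat R-R\|$. From

$$
Q(\widehat R-R)=(\widehat Q\widehat R-\widehat P)+(\widehat P-P)-(\widehat Q-Q)\widehat R
$$

we obtain $\delta\le1.03\gamma(1.6+2.14\|\widehat R\|)$. Now $1\le2\|\cos(A)\|$ by (2.2), and $\|\widehat R\|\le1.01\|\cos(A)\|+\delta$ by theorem 3.2. Thus $\delta\le5.6\gamma\|\cos(A)\|+0.012\delta$, and so $\delta\le6\gamma\|\cos(A)\|$. Adding the truncation error finishes the proof. $\square$

Theorem 4.1 bounds the initial error in the double angle recurrence. The subsequent growth of that error is a separate question, treated in [9, section 5], which we do not revisit.

## 5. Other degrees

Higham and Smith note the lack of an error bound for diagonal approximants of arbitrary degree. Theorem 3.1 bounds the residual, and the count of zeros in its proof also controls the denominator. The count gives existence too, which is already known from the theory of Arms and Edrei [3] applied to $\cosh\sqrt z$.

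**Theorem 5.1.** For every $m\ge1$ there are real even polynomials $p$ and $q$ of degree at most $2m$ satisfying (3.1). If $\|A^2\|\le1$ then $q(A)$ is nonsingular and, with $c$ given by (3.2),

$$
\frac{\|\cos(A)-q(A)^{-1}p(A)\|}{\|\cos(A)\|}\le2.5\,|c|\,\|A^{4m+2}\|.
$$

*Proof.* The $m$ homogeneous equations (3.4) have a nonzero real solution $(\mu_0,\mu_2,\dots,\mu_{2m})$. For the corresponding $K$, the count in theorem 3.1, started from $z=0$, gives $m$ distinct zeros $s_1,\dots,s_m$ of $K^{(2m)}$ in $(0,1)$. The nonzero polynomial $K^{(2m)}(s)/s$ therefore has degree exactly $m$ in $s^2$. So $\mu_0\ne0$, and we may take $\mu_0=1$. Truncating $q\cos$ at degree $2m$ gives a polynomial $p$ satisfying (3.1).

Comparing coefficients in $(2m+1)!\,K^{(2m)}(s)=s\prod_{i=1}^m(s^2-s_i^2)$, we find that

$$
0<\mu_{2j}\le\binom mj\frac{(2m+1-2j)!}{(2m+1)!}=\frac1{j!}\prod_{i=0}^{j-1}\frac1{2(2m+1-2i)}\le\frac{1}{6^j\,j!}.
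$$

Hence $\|q(A)-I\|\le\mathrm e^{1/6}-1<0.2$ and $\|q(A)^{-1}\|\le1.25$. The bound follows from theorem 3.1 and (2.2). $\square$
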